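# A short proof of the superlinear convergence criterion for the perturbed inexact generalized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a BD-regular zero of a Lipschitz map $F$, at which the B-differential approximates $F$ to first order. Śmietański characterized, through the perturbations and residuals, when a perturbed inexact generalized Newton sequence converging to $x^*$ does so superlinearly. We prove this criterion under the same assumptions by a chain of two equivalences, obtained by measuring distances from the exact Newton point. The argument needs no error bound lemma and treats necessity and sufficiency together. We also prove the accompanying local convergence theorem when the forcing terms are eventually bounded by some $\bar\eta$ with $\kappa\bar\eta<1$, where $\kappa$ is an explicit constant of $F$. An example shows that the published range $\bar\eta<1$ is too large.

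**Keywords** Nonsmooth equations · Inexact Newton method · Perturbation · B-differential · Superlinear convergence

**Mathematics Subject Classifications (2010)** 65H10 · 49M15

## 1 Introduction

Let $F$ be a Lipschitz map from an open set $D\subset R^n$ into $R^n$, and let $x^*\in D$ solve

$$F(x)=0. \tag{1}$$

Newton-type methods for (1) set $x^{(k+1)}=x^{(k)}+s^{(k)}$ and differ in the choice of the step. Qi [11] takes

$$V_ks^{(k)}=-F(x^{(k)}),\qquad V_k\in\partial_BF(x^{(k)}),$$

where $\partial_BF$ is the B-differential. Inexact methods allow a residual of norm at most $\eta_k\|F(x^{(k)})\|$. They were analyzed by Dembo, Eisenstat and Steihaug [4] for smooth maps and by Martínez and Qi [7] for semismooth maps. In the smooth case, Cătinaș [1, 3] also perturbed the matrix and the right-hand side. Śmietański [12] studied the nonsmooth version

$$(V_k+\tilde V_k)s^{(k)}=-F(x^{(k)})+\tilde F(x^{(k)})+\tilde r_k,\qquad V_k\in\partial_BF(x^{(k)}), \tag{2}$$

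with perturbations $\tilde V_k$, $\tilde F$ and residuals $\tilde r_k$.

The main characterization in [12] is its Theorem 7. Suppose that $F$ is BD-regular and satisfies Assumption A below at $x^*$, that the matrices $V_k+\tilde V_k$ are nonsingular, and that $x^{(k)}\to x^*$. The theorem says that the convergence is superlinear exactly when

$$R_k:=\tilde V_k(V_k+\tilde V_k)^{-1}F(x^{(k)})+\big[I-\tilde V_k(V_k+\tilde V_k)^{-1}\big]\big(\tilde F(x^{(k)})+\tilde r_k\big) \tag{3}$$

satisfies $\|R_k\|=o(\|F(x^{(k)})\|)$.

The proof in [12] follows the pattern of [4]. It uses a two-sided error bound comparing $\|F(x)\|$ with $\|x-x^*\|$, whose proof is referred to an earlier paper, and then one estimate for necessity and another for sufficiency. Pang and Qi [10] have a closely related criterion for semismooth maps, with the length of the step in place of $\|F(x^{(k)})\|$.

We replace these three arguments by one observation. If $z^{(k)}$ is the point that an exact, unperturbed step would reach, then $F(x^{(k)})$ and $R_k$ are the images under $V_k$ of $x^{(k)}-z^{(k)}$ and $x^{(k+1)}-z^{(k)}$. So the criterion is the definition of superlinear convergence with $z^{(k)}$ in place of $x^*$, and $z^{(k)}$ is too close to $x^*$ for the change to matter. The resulting proof is the shortest we know.

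Its ingredients are classical. Comparison with the exact Newton step goes back to Dennis and Moré [5]. The middle condition of our chain (9) is the affine invariant condition of Ypma [13], which Cătinaș [2] applied to smooth perturbed methods. The reduction of a perturbed method to an inexact one comes from [1, 3]. The simplification lies in using Ypma's condition to pass directly between the two sides of the criterion.

We also treat the local convergence result [12, Theorem 3], whose linear part needs a correction. It is derived from [12, Theorem 2], which is stated for all forcing terms $\eta_k\le\bar\eta<1$, and in that range both statements are false. We prove them for $\kappa\bar\eta<1$, with $\kappa$ defined in (7), which includes the range actually used in the proof in [12]. Their superlinear assertions hold for every sequence $\eta_k\to0$. This part uses the standard estimate of [7]; see also [6, Theorem 7.5.5] and [9, Theorem 5].

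Section 2 contains the definitions and the one preparatory fact we need. Section 3 proves the theorems, and Section 4 concerns the size of the forcing terms.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $N(x^*,\delta)$ for the closed ball of radius $\delta$ about $x^*$. Throughout,

- (i) $F:D\to R^n$ is Lipschitz with constant $L$ on the open set $D$;
- (ii) $x^*\in D$ and $F(x^*)=0$.

The set $\partial_BF(x)$ consists of all limits of Jacobians $F'(x_i)$ along sequences $x_i\to x$ of points of differentiability. It is nonempty because a Lipschitz map is differentiable almost everywhere (Rademacher's theorem). Its elements have norm at most $L$. The graph of $\partial_BF$ is closed in $D\times R^{n\times n}$, being the closure of the graph of $F'$. The map $F$ is *BD-regular* at $x^*$ if $\partial_BF(x^*)$ contains no singular matrix.

For nonnegative sequences, $a_k=o(b_k)$ means that for each $\epsilon>0$ we have $a_k\le\epsilon b_k$ for all large $k$. Convergence to $x^*$ is *superlinear* if $\|x^{(k+1)}-x^*\|=o(\|x^{(k)}-x^*\|)$. With this convention, iterates equal to $x^*$ need no separate treatment.

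**Assumption A** For each $\gamma>0$ there is $\delta>0$ such that

$$\|F(x)-V(x-x^*)\|\le\gamma\|x-x^*\|\quad\text{for all }x\in N(x^*,\delta),\ V\in\partial_BF(x).$$

*Remark* This is Assumption A1 of [12] at $x^*$. Assumption A2 of [12] is the same condition in little-$o$ notation.

The following fact is the usual basis of the exact method [11]. We prove it in full.

**Proposition 1** *Let $F$ be BD-regular at $x^*$ and satisfy Assumption A. There is $\mu>0$ with the following property. For each $\gamma>0$ there is a ball $N(x^*,\delta)\subset D$ on which every $V\in\partial_BF(x)$ is nonsingular, $\|V^{-1}\|\le\mu$, and the Newton point $z=x-V^{-1}F(x)$ satisfies*

$$\|z-x^*\|\le\gamma\|x-x^*\|. \tag{4}$$

*Proof* If no bound $\mu$ held near $x^*$, there would be $x_j\to x^*$, $V_j\in\partial_BF(x_j)$ and unit vectors $h_j$ with $V_jh_j\to0$. Along a subsequence, $V_j\to V\in\partial_BF(x^*)$ and $h_j\to h\ne0$. Then $Vh=0$, contrary to BD-regularity. Since $z-x^*=-V^{-1}[F(x)-V(x-x^*)]$, Assumption A with $\gamma/\mu$ gives (4). $\square$

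## 3 Convergence of the perturbed method

For a step of method (2), put $r_k:=F(x^{(k)})+V_ks^{(k)}$. Then (2) reads

$$r_k=-\tilde V_ks^{(k)}+\tilde F(x^{(k)})+\tilde r_k. \tag{5}$$

If $V_k+\tilde V_k$ is nonsingular, inserting $s^{(k)}=(V_k+\tilde V_k)^{-1}[-F(x^{(k)})+\tilde F(x^{(k)})+\tilde r_k]$ in (5) gives $r_k=R_k$.

If $V_k$ is nonsingular, put $z^{(k)}:=x^{(k)}-V_k^{-1}F(x^{(k)})$. These definitions give

$$F(x^{(k)})=V_k(x^{(k)}-z^{(k)}),\qquad r_k=V_k(x^{(k+1)}-z^{(k)}). \tag{6}$$

We begin with local convergence. Under the assumptions of Proposition 1, define

$$\kappa:=\limsup_{x\to x^*,\ x\ne x^*}\ \sup_{V\in\partial_BF(x)}\frac{\|V^{-1}\|\,\|F(x)\|}{\|x-x^*\|}\ \le\ \mu L. \tag{7}$$

**Theorem 2** *Let $F$ be BD-regular at $x^*$ and satisfy Assumption A. Fix numbers $\eta_k\ge0$ with $\eta_k\le\bar\eta$ for $k\ge k_0$, where $\kappa\bar\eta<c<1$. Then there is $\varepsilon>0$ with the following property. If $x^{(0)}\in N(x^*,\varepsilon)$ and every step of (2) satisfies $\|r_k\|\le\eta_k\|F(x^{(k)})\|$, then the iterates remain in $D$, every $V_k$ is nonsingular, and*

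$$\|x^{(k+1)}-x^*\|\le c\,\|x^{(k)}-x^*\|\quad\text{for }k\ge k_0.$$

*Every nonnegative sequence $\eta_k\to0$ is admissible for suitable $k_0,\bar\eta,c$, and for such a sequence the convergence is superlinear.*

*Proof* Choose $K>\kappa$ and $\gamma>0$ with $K\bar\eta+\gamma\le c$. Take $\delta$ from Proposition 1, so small that also $\|V^{-1}\|\,\|F(x)\|\le K\|x-x^*\|$ for $x\in N(x^*,\delta)$ and $V\in\partial_BF(x)$. If $x^{(k)}\in N(x^*,\delta)$, then (6) and (4) give

$$\|x^{(k+1)}-x^*\|\le\|V_k^{-1}r_k\|+\|z^{(k)}-x^*\|\le(K\eta_k+\gamma)\|x^{(k)}-x^*\|. \tag{8}$$

Put $\varepsilon=\delta/\prod_{k<k_0}\max\{1,K\eta_k+\gamma\}$. By induction, all iterates lie in $N(x^*,\delta)$, and the factor in (8) is at most $c$ for $k\ge k_0$. Hence $x^{(k)}\to x^*$.

It follows that, for any $\gamma>0$, inequality (8) holds for all large $k$. If $\eta_k\to0$, this gives superlinear convergence. $\square$

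*Remark* The radius $\varepsilon$ depends only on $F$, $x^*$, $\bar\eta$, $c$ and $\eta_0,\dots,\eta_{k_0-1}$. The proof in [12] requires $\bar\eta<1/(L'\mu')$, where $\|F(x)\|\le L'\|x-x^*\|$ and $\|V^{-1}\|\le\mu'$ near $x^*$. Since $\kappa\le L'\mu'$, Theorem 2 with $k_0=0$ covers that range.

We now come to the main theorem. Its proof does not use Theorem 2, and it involves no forcing terms.

**Theorem 3** *Let $F$ be BD-regular at $x^*$ and satisfy Assumption A. Let $\{x^{(k)}\}\subset D$ be generated by (2) and converge to $x^*$. Then the convergence is superlinear if and only if*

$$\|r_k\|=o(\|F(x^{(k)})\|),$$

*with $r_k$ given by (5). In particular, if the matrices $V_k+\tilde V_k$ are nonsingular, it is superlinear if and only if $\|R_k\|=o(\|F(x^{(k)})\|)$.*

*Proof* By Proposition 1, $z^{(k)}$ is defined for large $k$ and $\|z^{(k)}-x^*\|=o(\|x^{(k)}-x^*\|)$. We have

$$
\begin{aligned}
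\|r_k\|=o(\|F(x^{(k)})\|)
&\iff\|x^{(k+1)}-z^{(k)}\|=o(\|x^{(k)}-z^{(k)}\|)\\
&\iff\|x^{(k+1)}-x^*\|=o(\|x^{(k)}-x^*\|).
\end{aligned}\tag{9}
$$

The first equivalence follows from (6), since $V_k$ multiplies lengths by a factor between $1/\mu$ and $L$.

For the second, replacing $z^{(k)}$ by $x^*$ changes each of the two distances by at most $\|z^{(k)}-x^*\|=o(\|x^{(k)}-x^*\|)$. So the right-hand distances are eventually within a factor 2 of each other, and the left-hand distances differ by little-$o$ of either one. $\square$

Theorem 3 contains Theorem 7 of [12] as stated. It also contains Theorem 6 of [12], which is the case $\tilde V_k=0$, $\tilde F=0$, and Theorem 9 under the same assumptions on $F$. Corollary 8 of [12] follows as well.

**Corollary 4** *Under the assumptions of Theorem 3, suppose that $\tilde V_k\to0$ and $\|\tilde F(x^{(k)})+\tilde r_k\|=o(\|F(x^{(k)})\|)$. Then the convergence is superlinear.*

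*Proof* For large $k$ we have $s^{(k)}=V_k^{-1}(r_k-F(x^{(k)}))$, so (5) gives

$$(1-\mu\|\tilde V_k\|)\,\|r_k\|\le\mu\|\tilde V_k\|\,\|F(x^{(k)})\|+o(\|F(x^{(k)})\|).$$

Hence $\|r_k\|=o(\|F(x^{(k)})\|)$, and Theorem 3 applies. $\square$

## 4 The size of the forcing terms

This section is not needed for the proofs above. It bounds $\kappa$ by a condition number, as is familiar in the smooth case [8], and shows that the contraction factor in Theorem 2 is the best possible for each $F$.

**Proposition 5** *Let $F$ be BD-regular at $x^*$ and satisfy Assumption A.*

*(a) We have $\kappa\le\max\{\|V\|\,\|V^{-1}\|:V\in\partial_BF(x^*)\}$.*

*(b) Let $\eta\ge0$ and $c<\kappa\eta$. Arbitrarily close to $x^*$ there is a point $x$ with a matrix $V\in\partial_BF(x)$ and a step $s$ such that $\|F(x)+Vs\|=\eta\|F(x)\|$ and $\|x+s-x^*\|>c\|x-x^*\|$.*

*Proof* Take $x_j\to x^*$ and $V_j\in\partial_BF(x_j)$ along which the quotient in (7) tends to $\kappa$. We may assume that $V_j\to V\in\partial_BF(x^*)$. Assumption A gives $\|F(x_j)\|\le(\|V_j\|+o(1))\|x_j-x^*\|$. Thus $\kappa\le\|V^{-1}\|\,\|V\|$, which proves (a).

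For (b), choose $w_j$ with $\|w_j\|=\eta\|F(x_j)\|$ and $\|V_j^{-1}w_j\|=\|V_j^{-1}\|\,\|w_j\|$. The step with residual $w_j$ leads to $y_j=z_j+V_j^{-1}w_j$, where $z_j$ is the Newton point. By (4), $\|y_j-x^*\|/\|x_j-x^*\|\to\kappa\eta>c$. $\square$

When $\kappa\bar\eta\ge1$, convergence itself can fail. The need for small forcing terms in the nonsmooth case is known from [7], and we claim no priority for the phenomenon.

*Example* Let $a>1$, $x^*=0$ and

$$F(u,v)=\big(a\max\{u,v\},\ \min\{u,v\}\big),\qquad A=\begin{pmatrix}a&0\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0&a\\1&0\end{pmatrix}.$$

Then $F(x)=Ax$ for $u\ge v$ and $F(x)=Bx$ for $u\le v$. The map is Lipschitz, its only zero is $0$, and $\partial_BF(0)=\{A,B\}$, so it is BD-regular there. Assumption A holds with zero remainder, because $F(x)=Vx$ for every $V\in\partial_BF(x)$. Since $\|A^{-1}\|=\|B^{-1}\|=1$ and the maximum of $\|F(x)\|/\|x\|$ is $a$, we have $\kappa=a$.

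Fix $\eta\in(0,1)$, and take $\tilde V_k=0$ and $\tilde F=0$, so that $R_k=\tilde r_k=r_k=V_kx^{(k+1)}$. For $t>0$, consider the steps

$$(t,0)\mapsto(0,a\eta t),\qquad(0,t)\mapsto(a\eta t,0).$$

In both cases $F(x^{(k)})=(at,0)$ and $r_k=(0,a\eta t)$, so $\|r_k\|=\eta\|F(x^{(k)})\|$. Alternating these steps from $x^{(0)}=(t,0)$ gives $\|x^{(k)}\|=(a\eta)^kt$.

However small $t$ is, the iterates cycle if $\kappa\eta=1$ and diverge if $\kappa\eta>1$. Thus $a=4$, $\eta=1/2$ refutes the linear convergence assertions of [12, Theorems 2 and 3] for the range $\bar\eta<1$.

*Remark* The proofs remain valid with different norms for the arguments and the values of $F$. If $\partial_BF(x^*)=\{V_*\}$, measure the arguments by $\|V_*\cdot\|$. Proposition 5(a) then gives $\kappa\le1$, and Theorem 2 recovers the result of [4] for every $\bar\eta<1$.

## 5 Conclusions

At a BD-regular zero satisfying Assumption A, the superlinear convergence criterion of [12] follows from the identities (6) and the accuracy (4) of one exact Newton step. The same two facts give local linear convergence when $\kappa\bar\eta<1$, and this restriction cannot be weakened in general. The criterion itself holds exactly as published.
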